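# Collocation and separation of agents in optimal $k$-order coverage

Claude

*Autonomous unpublished manuscript*

**Abstract.** In $k$-order coverage control, $n$ agents minimize the mean squared distance from a random event to its $k$ nearest agents. Localization needs these agents to be at different places, but no term of the objective asks for this. This paper asks whether optimization keeps them apart anyway. For a convex body of dimension $d\ge2$, a continuous positive density and fixed $k$, it does so once $n$ is large. Any two agents of an optimal configuration are then at least $cn^{-1/d}$ apart, which is the best possible order. In the same setting, no local minimizer of sufficiently small cost has two agents at one point. The reason is nonlocal: one collocated pair forces collocation throughout the domain, and that pattern is unstable wherever the coverage is fine. The restrictions on $d$ and $n$ are both needed. With uniform density, separation fails on an interval, and the unique optimum for $kN$ agents in an $N\times1$ corridor consists of $N$ collocated groups of $k$.

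## I. Introduction

This paper concerns deployments in which every event is handled by several agents. A standard example is localization by time difference of arrival, where at least three sensors at different positions must hear the same signal. With this application in mind, Tabatabai, Ajina and Nowzari [1] give a self-triggered algorithm that descends the $k$-order coverage objective.

That objective measures only the distances from an event to the agents that serve it. It could therefore prefer to solve an ordinary coverage problem with $n/k$ locations and place $k$ agents at each, which would be useless for localization. If the locations form a centroidal Voronoi configuration, this placement is also centroidal of order $k$, so the convergence statement in [1] does not exclude it. We study when such collocation can be optimal.

*Literature review.* First-order coverage control was developed in [2] and extended to higher order in [3], [4]. In [3], the authors remark that their gradient controller sometimes ends with collocated agents. They attribute this to undesired local optima and suggest an extra control term. Collision avoidance is taken up again in [4]. For a related objective, the largest sensing radius, the simulations in [5] show nodes gathering in groups of $k$.

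For $k=1$, Gruber [6] proved that optimal configurations are separated at the scale $n^{-1/d}$, and explicit constants are given in [7]. The argument is that an agent close to another is almost redundant and can be put to better use elsewhere. This fails for $k\ge2$, where both agents may be needed. We know of no earlier separation theorem for $k\ge2$.

Several of our tools have precedents. The exchange argument in Lemma VI.2 follows [6], [7]. Integrals over Voronoi faces appear in the second variation of the first-order objective [8]. Dominant regions are unions of Brillouin zones, whose radial structure is classical; see [9]. Counting faces to show that a multiple tiling cannot consist of near-balls is in the spirit of [10]. The corridor example uses the Lagrangian bound of facility location [11].

*Statement of contributions.* Let the domain be a convex body, let the density be continuous and positive, and fix $k$.

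1. For $d\ge2$ and large $n$, optimal configurations are $cn^{-1/d}$-separated (Theorem VI.1). This extends Gruber's separation bound for squared distances to every order. It suffices that no relocation of a certain bounded number of agents lowers the cost.
2. For $d\ge2$, a local minimizer that covers a single ball finely enough, with the density nearly constant there, has no collocation anywhere (Theorem V.1).
3. For constant density in the plane, optimal configurations have no collocation once $n\ge Ck^4$. For a ball with radial density and $d\ge3$, the condition $n\ge Ck$ suffices, and its order is sharp (Corollary VI.3).
4. With uniform density, collocation can be globally optimal on intervals and in corridors (Section VII). It is therefore not only an artifact of local search.

*Organization.* Sections II and III fix the notation and the problem. Section IV describes local minimizers with collocated agents, and Section V rules them out under fine coverage. Section VI proves separation. Section VII solves two examples exactly, and Section VIII concludes.

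## II. Preliminaries

### A. Basic geometric notions

We write $\overline B(p,r)$ for a closed ball in $\mathbb R^d$, $|A|$ for volume, $\omega$ for the volume of the unit ball, and $\sigma$ for $(d-1)$-dimensional measure. The domain $S\subset\mathbb R^d$ is closed and convex with nonempty interior. It is a *convex body* if it is also bounded. The density $\phi:S\to(0,\infty)$ is continuous, and $M_A=\int_A\phi$.

We use the $L^1$ Poincaré inequality on the unit sphere. If $d\ge2$ and $g$ is Lipschitz with mean $\bar g$, then
$$\int_{\mathbb S^{d-1}}|g-\bar g|\,du\le C_d\int_{\mathbb S^{d-1}}\|\nabla g\|\,du. \tag{1}$$

### B. Dominant regions

Fix $k\ge2$. A *configuration* is a family $P=(p_i)$ of at least $k$ points of $S$, with repetitions allowed. Let $\rho(q)$ be the distance from $q$ to its $k$-th nearest agent. This function is 1-Lipschitz.

A limiting argument will require infinite configurations in unbounded domains. We allow these, provided that bounded sets contain finitely many agents and $\rho$ is bounded on $S$.

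An occupied point $a$ is a *site*, and its *multiplicity* $m(a)$ is the number of agents there. Its *dominant region* is
$$W_a=\{q\in S:\|q-a\|\le\rho(q)\}.$$
Equivalently, $q\in W_a$ if fewer than $k$ agents are strictly closer to $q$ than $a$ is. We then call $a$ *active* at $q$.

For $q\in\operatorname{int}S$, let $T(q)$ be the set of sites at distance exactly $\rho(q)$. Sites that are strictly closer or strictly farther remain so at nearby points. In particular, $T(q')\subset T(q)$ for $q'$ near $q$.

Call $q$ *regular* if $T(q)$ has one element. Almost every point is regular. The set $\Sigma$ where $T(q)$ has at least three elements is relatively closed and lies in countably many affine subspaces of codimension two. Hence $\operatorname{int}S\setminus\Sigma$ is connected.

## III. Problem statement

Let
$$f_P(q)=\min_{\#I=k}\ \sum_{i\in I}\|q-p_i\|^2 .$$
For $n$ agents in a convex body, the objective of [1] is
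$$\mathcal H(P)=\frac1k\int_S f_P\,\phi\,dq .$$

If $P'$ is obtained from $P$ by moving finitely many agents, then $f_{P'}-f_P$ has bounded support in $S$. So
$$\Delta(P',P)=\int_S(f_{P'}-f_P)\,\phi\,dq$$
is defined for infinite configurations too.

We call $P$ a *local minimizer* if, for every finite set of agents, $\Delta\ge0$ under all sufficiently small displacements of those agents. We call $P$ *$J$-optimal* if $\Delta\ge0$ under all relocations of at most $J$ agents. Global minimizers of $\mathcal H$ have both properties, for every $J$. Moves out of $S$ may be allowed, since projecting an agent onto $S$ does not increase its distance to any point of $S$.

**Problem III.1.** Determine whether minimizers of $\mathcal H$ place the agents at distinct positions, and how close two agents can be.

## IV. Space partition with collocated agents

Throughout this section, $P$ is a local minimizer.

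### A. Propagation of collocation

The first lemma says that collocated agents are used either all together or not at all.

**Lemma IV.1.** At every regular point $q$, the ball $\overline B(q,\rho(q))$ contains exactly $k$ agents.

*Proof.* Suppose not. Then for some site $a$ there is a nonempty open set $U$ of regular points whose $k$ nearest agents include some, but not all, of the agents at $a$. Move two of these agents to $a\pm tv$, where $\|v\|=1$ and $t>0$.

At a regular point that uses none of the agents at $a$, the cost does not rise. At one that uses all of them, it rises by at most $2t^2$. At one that uses $j$ of them, with $1\le j<m(a)$, take the nearer displaced agent and $j-1$ unmoved ones. This changes the cost by $t^2-2t|\langle q-a,v\rangle|$. Thus
$$\Delta\le 2t^2M_{W_a}-2t\int_U|\langle q-a,v\rangle|\,\phi\,dq,$$
which is negative for small $t$. ∎

For distinct sites $a,b$, define the *wall* $F_{ab}$ as the set of $q\in\operatorname{int}S$ such that $T(q)=\{a,b\}$ and $\overline B(q,\rho(q))$ contains more than $k$ agents. It is relatively open in the bisector of $a$ and $b$. Walls of different pairs are disjoint.

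**Lemma IV.2.** If $F_{ab}\ne\emptyset$, then $m(a)=m(b)$, and on either side of the wall only the nearer of $a,b$ is active.

Moreover, let $Q$ be the set of all sites of a given multiplicity $m$, and suppose $Q\neq\emptyset$. There is an integer $\kappa$, with $1\le\kappa\le k/m$, such that
$$\sum_{a\in Q}\mathbf 1_{W_a}(q)=\kappa\quad\text{at every regular point }q. \tag{2}$$

*Proof.* Suppose $T(q)=\{a,b\}$, and let $k-s$ agents be strictly closer to $q$ than $\rho(q)$. Then $1\le s\le m(a)+m(b)$. Nearby points off the bisector are regular. If $s=m(a)+m(b)$, the same sites are active on both sides.

Otherwise $q\in F_{ab}$. On the side nearer to $a$, the remaining $s$ places go first to agents at $a$. By Lemma IV.1 all of them are used. The agents at $b$ cannot all be used, so none is. Hence $s=m(a)$, and by symmetry $s=m(b)$.

In both cases, the number of active sites of $Q$ is the same on the two sides. It therefore extends to a locally constant function on the connected set $\operatorname{int}S\setminus\Sigma$, and so equals a constant $\kappa$. Every site is active at regular points near itself, so $\kappa\ge1$. Lemma IV.1 gives $m\kappa\le k$. ∎

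Thus, if two agents of a local minimizer are collocated, almost every event in $S$ is served by some collocated group.

### B. Splitting the groups

Fix $Q$ as in Lemma IV.2, with multiplicity at least two, and write $\ell_{ab}=\|a-b\|$. In the rest of this section and in Section V, sums run over sites of $Q$. Unordered pairs are written $\{a,b\}$ and ordered pairs $(a,b)$.

**Lemma IV.3.** For every finitely supported family of vectors $(v_a)_{a\in Q}$,
$$\sum_a M_{W_a}\|v_a\|^2\ \ge\ \sum_{\{a,b\}}\int_{F_{ab}}\frac{\big(|\langle q-a,v_a\rangle|+|\langle q-b,v_b\rangle|\big)^2}{\ell_{ab}}\,\phi\,d\sigma. \tag{3}$$

*Proof.* Obtain $P_t$ by moving two agents from each $a\in Q$ to $a\pm tv_a$. At a regular point $q$, let $g_t(q)$ be the cost in $P_t$ of the $k$ agents that served $q$ in $P$. Then $g_t\ge f_{P_t}$. The terms linear in $t$ cancel by Lemma IV.1, so for small $t>0$,
$$0\le\Delta(P_t,P)=2t^2\sum_aM_{W_a}\|v_a\|^2-\int_S(g_t-f_{P_t})\,\phi\,dq. \tag{4}$$

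Only finitely many walls contribute to (3). Choose a compact subset $K_{ab}$ of each. For $q_0\in K_{ab}$, put
$$\beta=|\langle q_0-a,v_a\rangle|+|\langle q_0-b,v_b\rangle|,\qquad \nu=(b-a)/\ell_{ab},$$
and consider the points $q=q_0+ts\nu$ with $0<|s|\le\beta/\ell_{ab}$. For small $t$, these points are regular, only the nearer of $a,b$ is active at them, and different pairs give disjoint sets of points.

The squared distances from $q$ to $a$ and $b$ differ by $2t|s|\ell_{ab}$. Replace the farther displaced agent of the active site by the nearer displaced agent of the other site. This shows that
$$g_t(q)-f_{P_t}(q)\ge 2t(\beta-|s|\ell_{ab})-O(t^2),$$
uniformly in $q_0$ and $s$. Since $dq=t\,ds\,d\sigma$, integration in $s$ gives
$$\int_S(g_t-f_{P_t})\,\phi\,dq\ge2t^2\sum_{\{a,b\}}\int_{K_{ab}}\frac{\beta^2}{\ell_{ab}}\,\phi\,d\sigma-o(t^2).$$
Insert this in (4), divide by $2t^2$, and let $t\to0$. Then let the sets $K_{ab}$ exhaust the walls. ∎

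## V. Collocation at local minimizers

We now show that (3) fails wherever the coverage is fine. When all groups are split by the same vector, the savings along the walls would exactly repay the cost if the dominant regions were balls. Averaged over directions, any departure from roundness saves more. For $d\ge2$, regions with flat walls cannot all be close to round.

**Theorem V.1.** For each $d\ge2$ there is $c_d>0$ with the following property. Let $2\le m\le k$ and
$$\varepsilon=c_d\,(m/k)^{3/(2d-2)}.$$
Let $P$ be a local minimizer. Suppose that $S$ contains a closed ball $B$ of radius $L$ such that
$$\max_B\rho\le\varepsilon L,\qquad \max_B\phi\le(1+\varepsilon^2)\min_B\phi .$$
Then no point of $S$ carries $m$ or more agents. In particular, if the hypotheses hold with $m=2$, all positions are distinct.

Suppose that some site has multiplicity at least $m$. Let $Q$ be the set of sites with that multiplicity, so that (2) holds with $\kappa\le k/m$. Center $B$ at the origin, take $c_d\le1/100$, and put $R=\varepsilon L$. Until the theorem is proved, $c$ and $C$ denote positive constants depending only on $d$.

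On each wall define a measure and a *tilt* by
$$dw=\frac{\ell_{ab}}{2d}\,d\sigma,\qquad \tau(q)=\frac{\|2q-a-b\|}{\ell_{ab}} .$$
Both are symmetric in $a$ and $b$. The measure $w$ of a subset of the wall is the volume of the cone over it with apex $a$. The tilt is the tangent of the angle between $q-a$ and $b-a$.

**Lemma V.2.** Let $a\in Q$ with $\|a\|\le3L/4$. There is a Lipschitz function $r_a:\mathbb S^{d-1}\to(0,R]$ such that
$$W_a=\{a+su:\ u\in\mathbb S^{d-1},\ 0\le s\le r_a(u)\}.$$
Up to a $\sigma$-null set, $\partial W_a$ is the union of the walls $F_{ab}$. Under the parametrization $q=a+r_a(u)u$,
$$dw=\tfrac1d\,r_a^d\,du,\qquad \tau=\|\nabla r_a\|/r_a\quad\text{almost everywhere}. \tag{5}$$

*Proof.* An agent at $p\neq a$ is strictly closer than $a$ to the point $a+su$ exactly when
$$h_p(u):=\frac{2\langle u,p-a\rangle}{\|p-a\|^2}>\frac1s .$$
For $R<s\le2R$, this point lies in $B\setminus W_a$, so at least $k$ agents satisfy the inequality. Hence the $k$-th largest value $\lambda(u)$ of $h_p(u)$, counted over agents, is at least $1/R$.

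Only the finitely many agents within $2R$ of $a$ can reach that value. So $\lambda$ is Lipschitz, and $r_a=1/\lambda$ describes $W_a$.

The two cases in the proof of Lemma IV.2 give $\partial W_a\setminus\Sigma=\bigcup_bF_{ab}$. The first formula in (5) is the cone volume in polar coordinates. The second follows by differentiating $r_a(u)=\ell_{ab}^2/(2\langle u,b-a\rangle)$, which holds on $F_{ab}$. ∎

In particular, $w(\partial W_a)=|W_a|$, and any site sharing a wall with $a$ lies within $2R$ of it. From (2) we also get
$$\kappa\omega(L/5)^d\le\sum_{\|a\|\le L/4}|W_a|\le\sum_{\|a\|\le3L/4}|W_a|\le\kappa\omega L^d . \tag{6}$$

The next lemma bounds the average tilt from below. It does not assume that the regions have comparable sizes or boundedly many faces.

**Lemma V.3.** Let $\Theta_a=\int_{\partial W_a}\tau\,dw$. Then
$$\sum_{\|a\|\le L/3}\Theta_a\ \ge\ c\,\kappa^{-1/(d-1)}\,\kappa L^d .$$

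*Proof.* For $\|a\|\le L/3$, define $s_a$ by $|W_a|=\omega s_a^d$. Then $s_a^d$ is the mean of $r_a^d$ over the sphere. Let $Y_a$ be the part of $\partial W_a$ where $r_a\notin[s_a/2,2s_a]$. There we have $r_a^d\le2|r_a^d-s_a^d|$. Applying (1) to $r_a^d$ and using (5) gives $w(Y_a)\le C\Theta_a$.

Put $X_a=Y_a$ if $w(Y_a)\le|W_a|/2$, and $X_a=\partial W_a$ otherwise. In both cases,
$$w(X_a)\le2w(Y_a)\le C\Theta_a. \tag{7}$$

Now let $\|a\|\le L/4$. Call $b$ a *partner* of $a$ if $F_{ab}\not\subset X_a\cup X_b$. A point of $F_{ab}\setminus(X_a\cup X_b)$ is equidistant from $a$ and $b$, so
$$s_a/4\le s_b\le4s_a,\qquad \ell_{ab}\le4s_a .$$
Also $X_b\ne\partial W_b$, so at least half the volume of $W_b$ lies in $\overline B(b,2s_b)\subset\overline B(a,12s_a)$. Each partner's region thus occupies volume at least $\frac12\omega(s_a/4)^d$ in the latter ball. By (2), $a$ has at most $2\cdot48^d\kappa$ partners.

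For a partner $b$, the part of $F_{ab}$ where $\tau\le\tau_0$ lies in a $(d-1)$-dimensional ball of radius $2s_a\tau_0$. Its $w$-measure is therefore at most $C\tau_0^{d-1}|W_a|$. Choose $\tau_0=c\kappa^{-1/(d-1)}\le1$ so that these parts have total measure at most $|W_a|/2$.

Every other point of a wall $F_{ab}$ lies in $X_a\cup X_b$ or has $\tau>\tau_0$. Hence
$$\tfrac12|W_a|\le w(X_a)+\sum_bw(X_b\cap F_{ab})+\Theta_a/\tau_0 .$$
Sum over $\|a\|\le L/4$. The sites $b$ that occur satisfy $\|b\|\le L/3$, and the walls are disjoint. By (7),
$$\sum_{\|a\|\le L/4}|W_a|\le\frac C{\tau_0}\sum_{\|a\|\le L/3}\Theta_a .$$
The claim follows from (6). ∎

**Proof of Theorem V.1.** Put
$$\zeta_a=(1-2\|a\|/L)_+,\qquad A=\sum_a\zeta_a^2|W_a|,\qquad Z=\sum_{(a,b)}\zeta_a\zeta_b\,w(F_{ab}).$$
By (6), $c\kappa L^d\le A\le\kappa\omega L^d$. Across a wall, $|\zeta_a-\zeta_b|\le4\varepsilon$, and the difference vanishes unless both sites lie in $\overline B(0,3L/4)$. Therefore
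$$0\le A-Z=\tfrac12\sum_{(a,b)}(\zeta_a-\zeta_b)^2w(F_{ab})\le C\varepsilon^2A. \tag{8}$$

Apply (3) with $v_a=\zeta_av$, where $v$ is a standard Gaussian vector. At $q\in F_{ab}$ there are orthonormal vectors $\nu,e$ with
$$q-a=\tfrac12\ell_{ab}(\nu+\tau e),\qquad q-b=\tfrac12\ell_{ab}(-\nu+\tau e).$$
The variables $\xi=\langle\nu,v\rangle$ and $\xi'=\langle e,v\rangle$ are independent standard Gaussians. Since $\xi\pm\tau\xi'$ have equal variances and $\zeta_a^2+\zeta_b^2\ge2\zeta_a\zeta_b$,
$$\begin{aligned}
\mathbb E\big(\zeta_a|\xi+\tau\xi'|+\zeta_b|\xi-\tau\xi'|\big)^2
&\ge\zeta_a\zeta_b\,\mathbb E\big(|\xi+\tau\xi'|+|\xi-\tau\xi'|\big)^2\\
&=4\zeta_a\zeta_b\,\mathbb E\max(\xi^2,\tau^2\xi'^2)\\
&=4\zeta_a\zeta_b\,(1+\psi(\tau)),
\end{aligned}$$
where $\psi(\tau)=\mathbb E(\tau^2\xi'^2-\xi^2)_+$.

The function $\psi$ is convex and nondecreasing on $[0,\infty)$. Restricting to the event $\{|\xi|\le\tau/2,\ |\xi'|\ge1\}$ shows that $\psi(\tau)\ge c\tau^3$ for $\tau\le1$.

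Take expectations in (3), and use $\mathbb E\|v\|^2=d$ and the hypothesis on $\phi$. This gives
$$(1+\varepsilon^2)A\ \ge\ \sum_{(a,b)}\zeta_a\zeta_b\int_{F_{ab}}(1+\psi(\tau))\,dw\ \ge\ Z\,(1+\psi(\bar\tau)). \tag{9}$$
The last step is Jensen's inequality, with
$$\bar\tau=\frac1Z\sum_{(a,b)}\zeta_a\zeta_b\int_{F_{ab}}\tau\,dw .$$

If $\|a\|\le L/3$ and $F_{ab}\ne\emptyset$, then $\zeta_a,\zeta_b\ge1/5$. Lemma V.3 and $Z\le\kappa\omega L^d$ therefore give $\bar\tau\ge c\kappa^{-1/(d-1)}$. Combining this with (8) and (9),
$$1+\varepsilon^2\ge(1-C\varepsilon^2)\big(1+c\kappa^{-3/(d-1)}\big).$$
But $\varepsilon^2\le c_d^2\,\kappa^{-3/(d-1)}$, so this is false when $c_d$ is small enough. ∎

**Corollary V.4.** Let $S$ be a convex body with $d\ge2$. There is $\eta=\eta(S,\phi,k)>0$ such that every local minimizer with $\mathcal H(P)<\eta$ has distinct positions.

*Proof.* Let $D=\operatorname{diam}S$. By convexity,
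$$|S\cap\overline B(x,r)|\ge(r/D)^d|S|\qquad(x\in S,\ r\le D). \tag{10}$$
Since $f_P\ge\rho^2$ and $\rho$ is 1-Lipschitz, it follows that $k\mathcal H(P)\ge c(S,\phi)(\max_S\rho)^{d+2}$. Fix a ball that meets the density condition of Theorem V.1 with $m=2$. For small $\eta$ it also meets the condition on $\rho$. ∎

So a collocated configuration of cost below $\eta$ has cheaper configurations arbitrarily close to it. It cannot be asymptotically stable under any algorithm along which $\mathcal H$ is nonincreasing.

For balls with $d\ge3$, rotational symmetry removes the dependence on $k$.

**Proposition V.5.** Let $S=\overline B(0,1)$ with $d\ge3$, and let $\phi$ be radial. Every local minimizer with $\max_S\rho<1/3$ has distinct positions.

*Proof.* Suppose not. Take $Q$ as in Lemma IV.3, and put $R=\max_S\rho$. Each $a\in Q$ is the centroid of $W_a$, since otherwise moving its agents toward the centroid lowers the cost.

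Let $\Omega$ be a skew-symmetric matrix, and put
$$v_a=\Omega a,\qquad x_a(q)=\langle q-a,v_a\rangle=-\langle\Omega q,a\rangle .$$
The field $\phi(q)\Omega q$ is divergence-free and tangent to $\partial S$. The centroid property and the divergence theorem for $x_a\phi\,\Omega q$ give
$$M_{W_a}\|v_a\|^2=\int_{W_a}\langle\Omega q,\Omega a\rangle\,\phi\,dq=\sum_b\int_{F_{ab}}\frac{x_a(x_a-x_b)}{\ell_{ab}}\,\phi\,d\sigma .$$
For nonsmooth $\phi$, the second equality follows by uniform approximation with smooth radial functions.

Sum over $a$. The left side of (3) then equals its right side with $(x_a-x_b)^2$ in place of $(|x_a|+|x_b|)^2$. So (3) forces $x_ax_b\le0$ on every wall, for every $\Omega$. For $q\in F_{ab}\setminus\{0\}$, this means
$$\langle z,a\rangle\langle z,b\rangle\le0\quad\text{for all }z\perp q .$$

The bisector meets $\operatorname{span}(a,b)$ in at most a line, and $d\ge3$. We may therefore choose $q\in F_{ab}$ outside this span. Every linear functional on the span is then represented by some $z\perp q$. No such functional is positive at both $a$ and $b$, so $0\in[a,b]$. Hence $\|a\|\le\ell_{ab}\le2R$.

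A site without a wall would be active everywhere, which is impossible since $R<1$. Thus $Q\subset\overline B(0,2R)$. By (2), every regular point has norm at most $3R<1$, a contradiction. ∎

## VI. Separation analysis

We now pass from distinct positions to a uniform distance. The plan is to magnify the network around a close pair and obtain an infinite local minimizer that contradicts Theorem V.1.

**Theorem VI.1.** Let $S\subset\mathbb R^d$ be a convex body with $d\ge2$, let $\phi$ be continuous and positive, and let $k\ge2$. There are $J\in\mathbb N$ and $c>0$, depending only on $S,\phi,k$, such that every $J$-optimal configuration of $n\ge J$ agents satisfies
$$\|p_i-p_j\|\ge c\,n^{-1/d}\qquad\text{for all }i\ne j .$$
In particular, this holds for every global minimizer with $n\ge J$.

By comparing volumes, no $n$ points of $S$ can be separated at a larger order. The proof needs the following bounds.

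**Lemma VI.2.** Let $S$ be a convex body, let $P$ be 1-optimal with $n>k$ agents, and put $R=\max_S\rho$. There is $C=C(S,\phi)$ such that
$$C^{-1}(k/n)^{1/d}\le R\le C(k/n)^{1/d},$$
and every ball of radius $r$ contains at most $Ck(1+r/R)^d$ agents.

*Proof.* First, every $q\in S$ has $k+1$ agents within distance $6R$. This is clear if $\operatorname{diam}S\le6R$. Otherwise some $q'\in S$ is at distance $3R$ from $q$, and the disjoint balls of radius $R$ about $q$ and $q'$ each contain at least $k$ agents.

Let $U_i$ be the set of points served by agent $i$, with ties broken by index. Then $U_i\subset\overline B(p_i,R)$ and $\sum_i\mathbf 1_{U_i}=k$ on $S$. Deleting agent $i$ raises $k\mathcal H$ by at most $36R^2|U_i|\max\phi$.

Reinsert this agent at a point $q_0$ with $\rho(q_0)=R$. On $S\cap\overline B(q_0,R/4)$, it replaces a distance of at least $3R/4$ by one of at most $R/4$. By (10), this lowers $k\mathcal H$ by at least $cR^{d+2}$, where $c=c(S,\phi)>0$. So 1-optimality gives $|U_i|\ge c'R^d$ for every $i$, and
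$$nc'R^d\le k|S|\le n\omega R^d .$$

Finally, the sets $U_i$ of the agents in a ball of radius $r$ lie in the concentric ball of radius $r+R$ and cover it at most $k$ times. This gives the counting bound. ∎

**Proof of Theorem VI.1.** Suppose the theorem fails. Then for every $j$ there is a $j$-optimal configuration of $n_j\ge j$ agents with two agents less than $n_j^{-1/d}/j$ apart. Let $x_j$ be the position of one of them, and let $R_j$ be the corresponding value of $\max_S\rho$. By Lemma VI.2, $R_j\to0$ and the two agents are $o(R_j)$ apart.

Apply the map $q\mapsto(q-x_j)/R_j$. This gives $j$-optimal configurations $P^j$ in domains $S_j$, with densities
$$\phi_j(y)=\phi(x_j+R_jy)/\phi(x_j).$$
Their $k$-th distance functions satisfy $\rho_j\le1$ on $S_j$. Also $\phi_j\to1$ uniformly on bounded parts of $S_j$.

*The limit domain.* By Blaschke's selection theorem, we may pass to a subsequence along which $x_j\to x$ and $S_j$ converges locally to a closed convex set $S_\infty$. Then $\mathbf 1_{S_j}\to\mathbf 1_{S_\infty}$ almost everywhere.

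Fix $\overline B(z,r_0)\subset S$ and $t>0$. By convexity, $S_j\supset\overline B(t(z-x_j),tr_0)$ as soon as $tR_j\le1$. Hence $S_\infty$ contains arbitrarily large balls.

*The limit configuration.* Label the agents of $P^j$ by increasing distance from the origin. The counting bound gives
$$\|p_i^j\|\ge(i/(Ck))^{1/d}-1. \tag{11}$$
For fixed $i$ and large $j$, we also have $\|p_i^j\|\le3i$. Indeed, $S_j$ contains a segment of length $3i$ starting at the origin, and every closed unit ball centered on it contains an agent.

Along a diagonal subsequence, $p_i^j\to p_i\in S_\infty$ for every $i$. By (11), the family $P=(p_i)$ has finitely many agents in each bounded set, and $\rho_j\to\rho$ and $f_{P^j}\to f_P$ locally uniformly. Thus $\rho\le1$ on $S_\infty$. The close pair gives $p_1=p_2=0$.

*Minimality of the limit.* Move finitely many agents of $P$ to arbitrary new positions, obtaining $\widetilde P$. Move the agents with the same labels in $P^j$ to the same positions, obtaining $\widetilde P^j$. For large $j$,
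$$\int_{S_j}(f_{\widetilde P^j}-f_{P^j})\,\phi_j\,dy\ge0 .$$
Since $\rho_j\le1$, the integrands vanish outside a fixed ball. Bounded convergence gives $\int_{S_\infty}(f_{\widetilde P}-f_P)\,dy\ge0$.

So $P$ is a local minimizer in $S_\infty$ with constant density. Theorem V.1, applied with $m=2$ to a ball of radius $1/\varepsilon$, contradicts $p_1=p_2$. ∎

For exact collocation, the dependence on $k$ is explicit.

**Corollary VI.3.** Let $P$ be a global minimizer with $n$ agents.

(i) Let $S$ be a convex body with $d\ge2$, and let $\phi$ be constant. There is $C=C(S)$ such that, for $2\le m\le k$, no point carries $m$ or more agents once
$$n\ge Ck\,(k/m)^{3d/(2d-2)} .$$
In the plane, all positions are therefore distinct once $n\ge Ck^4$.

(ii) Let $S$ be a ball with $d\ge3$, and let $\phi$ be radial. All positions are distinct once $n\ge C(S,\phi)\,k$.

*Proof.* Use the upper bound on $R$ in Lemma VI.2. For (i), apply Theorem V.1 to an inscribed ball. For (ii), rescale and apply Proposition V.5. ∎

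The order of the bound in (ii) is sharp, since for $n=k$ the optimum places every agent at the centroid of $S$.

## VII. Examples

The first example shows that Theorem VI.1 needs $d\ge2$.

**Proposition VII.1.** Let $S=[0,1]$, $\phi=1$ and $n\ge k\ge2$. Every global minimizer has collocated agents, unless $k=2$ and $n$ is odd. In that case, two of its agents are at distance $2/(n^2-1)$.

*Proof.* Sort the agents and divide them into $k$ classes by index modulo $k$. The $k$ nearest agents to a point may be taken consecutive, so they include one agent from each class. Hence $k\mathcal H$ is at least the sum of the first-order costs of the classes.

Conversely, for any union of $k$ families, $k\mathcal H$ is at most the sum of their first-order costs. So each class of a global minimizer is first-order optimal for its size. A class of size $N$ therefore consists of the points $(2j-1)/(2N)$, $1\le j\le N$.

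The class sizes differ by at most one, so two classes coincide unless $k=2$ and $n=2N+1$. In that case, the leftmost agents of the two classes are at $1/(2N)$ and $1/(2N+2)$. ∎

The second example shows that the required network size must depend on the shape of $S$, even in the plane.

**Proposition VII.2.** Let $S=[0,2N]\times[-h,h]$ with $N\in\mathbb N$ and $0<h\le1$. Let $\phi=1$ and $n=kN$. Up to labeling, the unique global minimizer places $k$ agents at each of the points $(2j-1,0)$, $1\le j\le N$.

*Proof.* Write $q=(q_1,q_2)$ and $u(q)=1+q_2^2$. Every configuration satisfies
$$f_P(q)\ge ku(q)-\sum_{i=1}^n\big(u(q)-\|q-p_i\|^2\big)_+ . \tag{12}$$

For $p=(x,y)\in S$, put $z=2q_2y-y^2$. Then $u(q)-\|q-p\|^2=1+z-(q_1-x)^2$. Concavity of $(1+z)^{3/4}$ gives $(1+z)_+^{3/2}\le(1+3z/4)^2$. Extending the $q_1$-integral to the whole line,
$$\begin{aligned}
\int_S\big(u-\|q-p\|^2\big)_+dq&\le\frac43\int_{-h}^h(1+z)_+^{3/2}\,dq_2\\
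&\le\frac{8h}3\Big[1-\frac32y^2+\frac9{16}\Big(\frac43h^2y^2+y^4\Big)\Big]\\
&\le\frac{8h}3\Big(1-\frac3{16}y^2\Big).
\end{aligned}$$
Hence $k\mathcal H\ge k\int_Su-8hn/3$. The stated configuration attains this bound.

Equality forces $p_i=(x_i,0)$ with $1\le x_i\le2N-1$ for every $i$. It also forces equality in (12) almost everywhere. This means that the intervals $[x_i-1,x_i+1]$ cover almost every point of $[0,2N]$ exactly $k$ times. Exactly $k$ of them must start at $0$. Removing these and repeating the argument determines all the $x_i$. ∎

In this corridor, almost every event is served by $k$ agents at a single position, so the optimal deployment yields no time differences of arrival.

## VIII. Conclusions

On a fixed convex body of dimension at least two, with continuous positive density and fixed $k$, the $k$-order objective separates the agents of a large optimal network at the best possible order. It also rules out collocation at every local minimizer of small cost. On intervals and in corridors, collocation can be the true optimum, and applications that need distinct positions must then change the objective or add a constraint.

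These results concern minimizers. They do not exclude collisions during motion or convergence to a saddle point. The constants in Theorem VI.1 come from compactness and are not explicit. It remains open whether $n\ge C(S,\phi)k$ excludes collocation at global minimizers in every convex body with $d\ge2$.
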